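\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\fin}{\hfill$\Box$\medskip}
\begin{document}

\noindent{\Large The Sharp Variance Condition for the Asymptotic Normality of Additive Regression Components in Continuous Time}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Debbarh and Maillot obtained the asymptotic normality of the marginal integration estimator of an additive component in continuous time by assuming that its variance has order $1/(Th)$, where $h$ is the bandwidth. We determine how far this assumption can be relaxed. We keep their bounded response and their conditions on joint densities, and let the strong mixing coefficients be $\mathcal O(t^{-b})$ with $b>3$. Under mild conditions on the kernels and bandwidths, the suitably centred estimator is asymptotically normal whenever the variance of its linear part is of larger order than $T^{2/(b+1)}/(Th)^2$. Under geometric mixing the boundary is $(\log T)^2/(Th)^2$. For the usual bandwidth, we construct stationary processes on these boundaries for which no normalisation gives a normal limit. The main tool is a Lindeberg theorem for strongly mixing triangular arrays with no side condition on the variances. It extends theorems of Rio and of Janson.

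\section{Introduction}

Consider a measurable process $\Z_t=(\X_t,Y_t)$, $t\in\R$, with values in $\R^d\times\R$, $d\ge2$, observed on $[0,T]$. All the $\Z_t$ have the same law, and stationarity is assumed only where stated. Write $f$ for the density of $\X_t$ and $m_\psi(\z)=E(\psi(Y_t)\mid\X_t=\z)$. In the additive model (see Stone \cite{Stone}),
\begin{equation}\label{add}
m_\psi(\z)=\mu+\sum_{j=1}^d m_j(z_j)
\end{equation}
on the open $\delta$-neighbourhood $\C^\delta$ of a product $\C=\C_1\times\dots\times\C_d$ of compact intervals. Fix an index $l$, a point $x\in\C_l$ and densities $q_1,\dots,q_d$. Marginal integration (see Linton and Nielsen \cite{LN} and Newey \cite{Newey}) estimates
$$\eta_l(x)=m_l(x)-\int m_l\,q_l .$$
Given kernels $K$ on $\R^d$ and $K_1,\dots,K_d$ on $\R$, and bandwidths $g$ and $h$ depending on $T$, set
$$\hat f_T(\z)=\frac1{Tg^d}\int_0^TK\Big(\frac{\z-\X_t}g\Big)dt,\qquad q_{j,h}(z)=\int K_j(u)\,q_j(z+hu)\,du,$$
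$$G_T(\z)=\Big\{\frac1hK_l\Big(\frac{x-z_l}h\Big)-q_{l,h}(z_l)\Big\}\prod_{j\ne l}q_{j,h}(z_j).$$
The estimator of Debbarh and Maillot \cite{DM} is
\begin{equation}\label{est}
\hat\eta_T=\frac1T\int_0^T\frac{\psi(Y_t)\,G_T(\X_t)}{\hat f_T(\X_t)}\,dt .
\end{equation}
We measure its spread by the variance $s_T^2$ of its linear part, defined in Section 2. In these terms, Theorem 2 of \cite{DM} gives asymptotic normality under the hypothesis
$$(\mathcal V)\qquad\liminf_{T\to\infty}\,Th\,s_T^2>0 .$$

This is the order of variance familiar from discrete time. In continuous time, kernel estimators may have variance $1/T$ (see Castellana and Leadbetter \cite{CL} and Bosq \cite{Bosq}), or an intermediate order that depends on the paths (see Sk\"old and H\"ossjer \cite{SH} and Blanke and Bosq \cite{BB}). In fact $(\mathcal V)$ is exceptional. Under the hypotheses of Section 2, it fails at almost every $x$ for every stationary process such that $P(X_{0,l}=X_{t,l})=0$ for almost all $t$ (Theorem \ref{sticky}).

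We find the condition that should replace it. Under the same hypotheses, let the mixing coefficients be $\mathcal O(a(t))$, where $t^ba(t)$ is nonincreasing for some $b>3$, and let $\tau_T$ solve $\tau=Ta(\tau)$. Then $\hat\eta_T$, centred at an explicit deterministic value, is asymptotically normal as soon as
$$(\mathcal V^*)\qquad Th\,s_T/\tau_T\longrightarrow\infty$$
(Theorem \ref{normal}). For the bandwidths of \cite{DM} and every such $a$, there is a stationary process with $Th\,s_T\asymp\tau_T$ for which normality fails along every subsequence (Theorem \ref{example}). For example, under geometric mixing and with $h\asymp T^{-1/(2k+1)}$, hypothesis $(\mathcal V)$ asks for a variance of order $T^{-2k/(2k+1)}$, whereas the true boundary is $(\log T)^2\,T^{-4k/(2k+1)}$.

Normality at the scale $T^{-1/2}$ is known for density estimators (see Bosq, Merlev\`ede and Peligrad \cite{BMP}). The difficulty under $(\mathcal V^*)$ is that the variance may be small through cancellation. Central limit theorems that allow this are available for $\varphi$-mixing arrays (Utev \cite{Utev}) and for $m$-dependent arrays (Janson \cite{Janson}). Under strong mixing, the closest result known to us is Rio's \cite{Rio95}. For $n$ bounded summands of order one whose sum has variance $\sigma^2$, it requires $\sigma^3/n\to\infty$, however fast the mixing. Our Theorem \ref{lind} contains the theorems of Rio and Janson, and requires only $\sigma^{b+1}/n\to\infty$ at the mixing rate $t^{-b}$.

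\section{Hypotheses and Notations}

The following hypotheses are in force in all statements about $\hat\eta_T$.

\medskip
\noindent(C.1) The function $\psi$ is measurable and bounded.

\noindent(F.1) The density $f$ is continuous and positive on $\C^\delta$.

\noindent(K.1) The kernels $K,K_1,\dots,K_d$ are continuous, have compact support and integrate to one.

\noindent(K.2) $K(\mathbf u)=\int\widetilde K(\omega)e^{i\omega\cdot\mathbf u}d\omega$ for some integrable $\widetilde K$.

\noindent(Q.1) Each $q_j$ is continuous on $\R$ and vanishes outside $\C_j$.

\medskip
\noindent The joint laws are controlled outside a Borel set $\Gamma\subset\R^2$.

\medskip
\noindent(D.1) For $(s,t)\notin\Gamma$, the pair $(\Z_s,\Z_t)$ has a density, and
$$\sup_{(s,t)\notin\Gamma}\ \sup_{\z,\z'\in\C^\delta}\iint\big|f_{\Z_s,\Z_t}(\z,y,\z',y')-f_{\Z_s}(\z,y)f_{\Z_t}(\z',y')\big|\,dy\,dy'<\infty .$$
(D.2) The area of $\Gamma\cap[0,T]^2$ is $\mathcal O(T)$.

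\medskip
\noindent Let $\alpha(u)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $t\ge0$, $A\in\sigma(\Z_v,v\le t)$ and $B\in\sigma(\Z_v,v\ge t+u)$. The bandwidths and the mixing rate satisfy

\medskip
\noindent(H.1) $g\to0$, $h=\mathcal O(g^d)$ and $\liminf Th^3>0$,

\noindent(A.1) $\alpha(t)=\mathcal O(a(t))$, where $a:[1,\infty)\to(0,1]$ is continuous, $a(1)=1$, and $t^ba(t)$ is nonincreasing for some $b>3$.

\medskip
\noindent Smoothness is used only where we mention one of the next two conditions. A kernel has order $k$ if its moments of degrees $1,\dots,k-1$ vanish.

\medskip
\noindent(S.1) For an integer $k\ge1$, the $q_j$ are of class $C^k$ and the $K_j$ have order $k$.

\noindent(S.2) Model (\ref{add}) holds with $m_l$ of class $C^k$. For some $k'\ge kd$, $f$ is of class $C^{k'}$ on $\C^\delta$ and $K$ has order $k'$.

\medskip
Condition (K.2) holds for any product of compactly supported Lipschitz kernels. All the others follow from the assumptions of \cite{DM}, where $b>7/2$, $h=c_1T^{-1/(2k+1)}$ and $g\asymp(\log T/T)^{1/(2k'+d)}$.

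For $T\ge1$, let $\tau_T\ge1$ be the solution of $\tau=Ta(\tau)$. It increases to infinity, $\tau_1=1$, and (A.1) gives
\begin{equation}\label{tau}
\tau_{uT}\le u^{1/(b+1)}\tau_T\quad(u\ge1),\qquad Ta(t)\le\tau_T^{b+1}t^{-b}\quad(t\ge\tau_T).
\end{equation}
If $a(t)=t^{-b}$, then $\tau_T=T^{1/(b+1)}$. Geometric mixing corresponds to $a(t)=t^{-4}e^{-c(t-1)}$, for which $\tau_T\asymp\log T$.

The letters $c,C$ denote positive constants independent of $T$, and $T$ is always large enough. Put $q=\prod_jq_j$ and $q_{-l}=\prod_{j\ne l}q_j$, and define $q_h$ and $q_{-l,h}$ in the same way from the $q_{j,h}$. Let $\C'$ be the closure of $\C^{\delta/2}$. The function $\bar f=E\hat f_T$ tends to $f$ uniformly on $\C'$. The centring and the linear part of $\hat\eta_T$ are given by
$$c_T=\int\frac{m_\psi fG_T}{\bar f},\qquad \rho_T(\z)=\int\frac{m_\psi fG_T}{\bar f^2}(\z')\,\frac1{g^d}K\Big(\frac{\z'-\z}g\Big)d\z',$$
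$$\varphi_T(\z,y)=\frac{\psi(y)G_T(\z)}{\bar f(\z)}-\rho_T(\z),\qquad L_T=\frac1T\int_0^T\varphi_T(\Z_t)\,dt,\qquad s_T^2=\Var(L_T).$$
Note that $E\varphi_T(\Z_t)=0$. Let $K_l$ vanish outside $[-R,R]$, and set
$$w_T(\z)=\big(1+h^{-1}\I\{|z_l-x|\le Rh\}\big)\,\I\{\z\in\C'\}.$$
Since $h=o(g)$, $\|\rho_T\|_\infty\le C/g$ and $\|\rho_T\|_1\le C$, we have
\begin{equation}\label{sizes}
|G_T|\le Cw_T,\quad\|w_T\|_1\le C,\quad\|w_T\|_2^2\le\frac Ch,\quad\|\rho_T\|_2^2=o\Big(\frac1h\Big),\quad|\varphi_T|\le\frac Ch .
\end{equation}

\noindent{\bf Remark.} In \cite{DM}, hypothesis $(\mathcal V)$ is written with $\Var(\hat\eta_T)$, and the proof goes through the estimator that uses the true $f$. By (\ref{sizes}) and Lemma \ref{var} below, the standard deviation of the latter is $s_T+o((Th)^{-1/2})$, so it leads to the same condition $(\mathcal V)$.

We avoid $\Var(\hat\eta_T)$ because it need not exist. Let $K$ be Lipschitz and negative somewhere, as a kernel of order $k'\ge3$ must be. Let $T$ be a large integer, let $\Z$ take independent constant values on the intervals $[i,i+1)$, and let $\psi(Y)$ be a symmetric sign independent of $\X$. If (\ref{est}) is defined almost surely, then $E\hat\eta_T^2\ge T^{-2}E\{G_T(\X_0)^2/\hat f_T(\X_0)^2\}$. Given $\X_0$, the variable $\hat f_T(\X_0)$ is a Lipschitz function of $\X_1,\dots,\X_{T-1}$ that takes both signs when these points range near $\X_0$. Its inverse square is therefore not integrable.

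\section{Results}

We first reduce $\hat\eta_T$ to its linear part, with an error of order $1/(Th)$, and examine $(\mathcal V)$. We then prove normality under $(\mathcal V^*)$ and show that this condition is sharp. We use the classical bound $16\,\alpha\,\|U\|_\infty\|V\|_\infty$ for the covariance of complex variables $U,V$ with mixing coefficient $\alpha$.

\begin{lemma}\label{var}
Let $\phi$ be complex and measurable, with $|\phi(\z,y)|\le w(\z)$, where $w$ is bounded and vanishes outside $\C'$. Under (F.1), (D.1)--(D.2) and (A.1),
$$\Var\Big(\frac1T\int_0^T\phi(\Z_t)\,dt\Big)\le\frac CT\,\|w\|_2^2 .$$
\end{lemma}
{\bf Proof:} The contribution of $\Gamma$ is bounded by the Cauchy--Schwarz inequality and (D.2). Write $\phi=\int_0^\infty(\phi/w)\I\{w>v\}dv$, and let $\lambda(v)$ be the volume of $\{w>v\}$. Outside $\Gamma$, (D.1) and (A.1) give
$$|\Cov(\phi(\Z_s),\phi(\Z_t))|\le C\iint\min\{\lambda(v)\lambda(v'),|t-s|^{-3}\}\,dv\,dv'.$$
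The integral of the right side in $t$ is at most $C(\int\lambda^{2/3})^2$. Finally $\int\lambda^{2/3}\le C\|w\|_2$, because $\lambda(v)\le\min(C,\|w\|_2^2/v^2)$. \fin

The next lemma rests on the usual expansion of $1/\hat f_T$ (see, for independent data, Delyon and Portier \cite{DP}).

\begin{lemma}\label{linear}
Under (C.1), (F.1), (K.1)--(K.2), (Q.1), (D.1)--(D.2), (H.1) and (A.1), the estimator (\ref{est}) is defined with probability tending to one, and
$$\hat\eta_T=c_T+L_T+\mathcal O_P\big(1/(Th)\big).$$
\end{lemma}
{\bf Proof:} Let $P_T=T^{-1}\int_0^T\delta_{\Z_t}dt$ and $\nu_T=P_T-EP_T$. Put $\Delta=\hat f_T-\bar f$ and $\chi=\psi G_T/\bar f^2$. The identity $1/\hat f_T=1/\bar f-\Delta/\bar f^2+\Delta^2/(\bar f^2\hat f_T)$ gives
$$\hat\eta_T=c_T+L_T-\nu_T(\chi\Delta)+P_T(\chi\Delta^2/\hat f_T).$$
The lemma therefore follows from the three statements
\begin{eqnarray}
&&\sup\{|\Delta(\z)|:G_T(\z)\ne0\}=o_P(1),\label{l1}\\
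&&P_T(|G_T|\Delta^2)=\mathcal O_P(1/(Th)),\label{l2}\\
&&\nu_T(\chi\Delta)=\mathcal O_P(1/(Th)).\label{l3}
\end{eqnarray}

\noindent{\it Proof of (\ref{l1}):} Let $\Pi_j$ be the $\mathcal O(g^{-d})$ cubes of a grid of side $g$ that meet the support of $G_T$. Let $\Pi_j^*\subset\C'$ be a concentric cube of side $Cg$, so large that $K((\z-\z')/g)=0$ when $\z\in\Pi_j$ and $\z'\notin\Pi_j^*$. These cubes have bounded overlap. For $\omega\in\R^d$ set
$$a_j=\chi\,\I_{\Pi_j}e^{i\omega\cdot\z/g},\quad b_j=\I_{\Pi_j^*}e^{-i\omega\cdot\z/g},\quad A_j=\nu_T(a_j),\quad B_j=\nu_T(b_j).$$
By Lemma \ref{var}, uniformly in $\omega$ and in complex numbers $u_j$,
\begin{equation}\label{AB}
\sum_jE|A_j|^2\le\frac C{Th},\qquad E\Big|\sum_ju_jB_j\Big|^2\le\frac{Cg^d}T\sum_j|u_j|^2 .
\end{equation}
By (K.2),
\begin{equation}\label{fourier}
\Delta(\z)=g^{-d}\int\widetilde K(\omega)e^{i\omega\cdot\z/g}B_j\,d\omega,\qquad\z\in\Pi_j .
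\end{equation}
Hence $D_j=\sup_{\Pi_j}|\Delta|$ satisfies $ED_j^2\le C/(Tg^d)$, and $\sum_jED_j^2\le C/(Tg^{2d})\to0$ by (H.1).

\medskip
\noindent{\it Proof of (\ref{l2}):} Put $\kappa_j=g^{d-1}$ for the $\mathcal O(g^{1-d})$ cubes that meet $\{|z_l-x|\le Rh\}$, and $\kappa_j=g^d$ for the others. Then $\sum\kappa_j\le C$ and $EP_T(w_T\I_{\Pi_j})\le C\kappa_j$. By Lemma \ref{var}, Chebyshev's inequality and (H.1),
$$\sum_jP\big(|\nu_T(w_T\I_{\Pi_j})|>\kappa_j\big)\le\frac{Cg^2}{Th\,g^{2d}}+\frac C{Tg^{2d}}\longrightarrow0 .$$
So $P_T(|G_T|\Delta^2)\le C\sum\kappa_jD_j^2$ with probability tending to one. The last sum has expectation at most $C/(Tg^d)\le C/(Th)$.

\medskip
\noindent{\it Proof of (\ref{l3}):} By (\ref{fourier}), $\nu_T(\chi\Delta)=g^{-d}\int\widetilde K(\omega)H\,d\omega$ with $H=\sum_jA_jB_j$. It is enough to prove that $E|H|^2\le C\{g^d/(Th)\}^2$ uniformly in $\omega$. We have
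\begin{eqnarray*}
E|H|^2&=&|EH|^2+\sum_{j,j'}E(A_j\bar A_{j'})E(B_j\bar B_{j'})+\sum_{j,j'}E(A_j\bar B_{j'})E(B_j\bar A_{j'})\\
&&+\sum_{j,j'}\mathrm{cum}(A_j,B_j,\bar A_{j'},\bar B_{j'}).
\end{eqnarray*}
The first sum equals $E|\sum_jA_j'B_j|^2$, where $(A_j')$ is an independent copy of $(A_j)$. The second is bounded by $\sum_{j,j'}|E(A_j\bar B_{j'})|^2$, and duality in (\ref{AB}) gives $\sum_{j'}|E(A_j\bar B_{j'})|^2\le Cg^dT^{-1}E|A_j|^2$. Both sums are thus $\mathcal O(g^d/(T^2h))$, which suffices since $h=\mathcal O(g^d)$.

For independent symmetric signs $\epsilon_j$, the functions $a_\epsilon=\sum\epsilon_ja_j$ and $b_\epsilon=\sum\epsilon_jb_j$ are bounded by $C/h$ and $C$. Write $EH=T^{-2}\iint\gamma(s,t)\,ds\,dt$, with
$$\gamma(s,t)=\sum_j\big\{E[a_j(\Z_s)b_j(\Z_t)]-Ea_j(\Z_s)\,Eb_j(\Z_t)\big\}.$$
We always have $|\gamma|\le2E|\chi(\Z_s)|\le C$, and (D.1) gives $|\gamma|\le Cg^d$ outside $\Gamma$. Also, $\gamma$ is the average over the signs of the covariance of $a_\epsilon(\Z_s)$ and $b_\epsilon(\Z_t)$, so $|\gamma|\le Ch^{-1}|t-s|^{-2}$. Therefore
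$$|EH|\le\frac CT\big(1+\sqrt{g^d/h}\,\big)\le\frac{Cg^d}{Th}.$$

Likewise, the sum of cumulants is the average of $\mathrm{cum}(\nu_Ta_\epsilon,\nu_Tb_\epsilon,\nu_T\bar a_{\epsilon'},\nu_T\bar b_{\epsilon'})$ over two independent families of signs. Evaluate the four functions at four times, and split these times at their largest gap $r$. The cumulant would vanish if the two groups were independent, so the covariance inequality bounds it by $Ch^{-2}\alpha(r)$. Integration over the four times gives at most
$$\frac C{T^3h^2}\int_0^\infty r^2\alpha(r)\,dr\le\frac C{T^3h^2}.$$
This suffices because $Tg^{2d}\to\infty$. \fin

We can now describe when $(\mathcal V)$ holds. Set $W_t=\psi(Y_t)\,q_{-l}(\X_{t,-l})\,\I\{\X_t\in\C\}/f(\X_t)$.

\begin{theorem}\label{sticky}
Under the hypotheses of Lemma \ref{linear}, let $\Z$ be stationary. The signed measure
$$B\longmapsto\int_\R E\big[W_0W_u\,\I\{X_{0,l}=X_{u,l}\in B\}\big]\,du$$
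has a bounded density $v_l$, and $Th\,s_T^2\to v_l(x)\int K_l^2$ for almost every $x\in\C_l$. In particular, if $P(X_{0,l}=X_{u,l})=0$ for almost every $u$, then $(\mathcal V)$ fails at almost every $x$.
\end{theorem}
{\bf Proof:} By (D.1), there is a constant $C_0$ such that, for $(s,t)\notin\Gamma$, the law of $(\X_s,\X_t)$ is at most $C_0$ times Lebesgue measure on $\C\times\C$. Let $\mathcal U$ be the set of lags $u$ for which $(\X_0,\X_u)$ violates this bound. It is measurable, since the bound can be tested on countably many boxes. By (D.2), $\int_{\mathcal U}(1-|u|/T)_+du$ is bounded, so $\mathcal U$ has finite measure. Only lags in $\mathcal U$ contribute to the measure in the statement. Hence $v_l$ exists and is bounded.

Let $x$ be interior to $\C_l$, and put $\xi_t=W_tK_l((x-X_{t,l})/h)$. By (\ref{sizes}) and uniform continuity, $\varphi_T(\Z_t)-\xi_t/h$ is dominated by a function of $\X_t$ with squared $L^2$ norm $o(1/h)$. Lemma \ref{var} gives
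$$Th\,s_T^2=\frac1h\int(1-|u|/T)_+\Cov(\xi_0,\xi_u)\,du+o(1).$$
Outside $\mathcal U$ the covariance is bounded by $C\min(h^2,|u|^{-3})$, whose integral is $\mathcal O(h^{4/3})$. On $\mathcal U$ it is $\mathcal O(h)$, and $(E\xi_0)^2=\mathcal O(h^2)$. Consequently,
$$Th\,s_T^2=\frac1h\int_{\mathcal U}E(\xi_0\xi_u)\,du+o(1).$$

The events $\{X_{0,l}=X_{u,l}\}$ contribute $h^{-1}\int K_l^2((x-y)/h)v_l(y)dy$, which tends to $v_l(x)\int K_l^2$ at Lebesgue points of $v_l$. To bound the rest, let $p_n$ be the density of
$$B\longmapsto\int_{\mathcal U}P\big(\X_0\in\C,\ X_{0,l}\in B,\ 0<|X_{u,l}-X_{0,l}|<1/n\big)\,du .$$
As soon as $2Rh<1/n$, the rest is at most $Ch^{-1}\int_{|y-x|\le Rh}p_n(y)dy$. Its upper limit is thus at most $Cp_n(x)$ for almost every $x$. The $p_n$ decrease and their integrals tend to zero, so $p_n\to0$ almost everywhere. \fin

The next two statements concern arbitrary real variables $U_1,\dots,U_n$. For $r\ge1$, let $\alpha_r$ be the largest mixing coefficient between $\sigma(U_i,i\le j)$ and $\sigma(U_i,i\ge j+r)$. Put $\alpha_0=1$, and $\alpha_y=\alpha_{\lceil y\rceil}$ for real $y>0$. For an interval $I$ of indices, write
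$$S_I=\sum_{i\in I}U_i,\qquad V(I)=\max\{\Var(S_{I'}):I'\subset I\mbox{ an interval}\}.$$

We need a tail bound in terms of $V(I)$. Rio's Fuk--Nagaev inequality \cite[Chapter 6]{RioBook} involves instead the sum of the absolute covariances (see \cite{DMR} for a version with the asymptotic variance of a stationary sequence). The proof adapts the first passage arguments of Ottaviani and of Hoffmann-J\o rgensen \cite{HJ}.

\begin{lemma}\label{tail}
Suppose that $EU_i=0$ and $|U_i|\le w_i$. For every interval $I$ and every positive $\lambda\ge\max w_i$,
$$P(|S_I|>9\lambda)\le\frac{4V(I)^2}{\lambda^4}+2e(\lambda),\qquad\mbox{where}\quad e(\lambda)=\frac2\lambda\sum_{i:\,w_i>0}w_i\,\alpha_{\lambda/(2w_i)} .$$
\end{lemma}
{\bf Proof:} Cut $I$ into consecutive blocks $I_1,\dots,I_m$ of weight $\sum w_i$ at most $2\lambda$, all but the last having weight at least $\lambda$. For $j<m$, the indices of $I_j$ with $w_i\ge\lambda/(2|I_j|)$ carry weight at least $\lambda/2$, and they satisfy $\alpha_{\lambda/(2w_i)}\ge\alpha_{|I_j|}$. Thus
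\begin{equation}\label{blocks}
\sum_{j<m}\alpha_{|I_j|}\le e(\lambda).
\end{equation}
Let $F_j$ be the event that $j$ is the first index with $|S_{I_1\cup\dots\cup I_j}|>4\lambda$. Let $S_j'$ be the sum over $I_{j+2}\cup\dots\cup I_m$, which is zero for $j\ge m-1$. Set
$$v=V(I)/\lambda^2,\qquad p=\sum_jP(F_j),\qquad\pi=\sum_jP(F_j,\ |S_j'|>\lambda).$$
The block $I_{j+1}$ separates $F_j$ from $S_j'$. So (\ref{blocks}) and Chebyshev's inequality give $\pi\le pv+e(\lambda)$.

On $F_j\cap\{|S_j'|\le\lambda\}$ we have $\lambda<|S_I|\le9\lambda$. It follows that $p\le v+\pi$ and $P(|S_I|>9\lambda)\le\pi$. Hence $\pi\le v^2+v\pi+e(\lambda)$, which proves the lemma when $v\le1/2$. When $v>1/2$ the bound exceeds one. \fin

For $0\le u<1$, let
$$N(u)=\#\{r\in\{0,1,\dots\}:\alpha_r>u\},\qquad Q_i(u)=\inf\{y\ge0:P(|U_i|>y)\le u\}.$$
Both functions are nonincreasing and right continuous, and $1\le N\le n$.

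\begin{theorem}\label{lind}
Consider a triangular array whose rows $U_1,\dots,U_n$ are centred and square integrable, with $\sigma^2=\Var(\sum U_i)>0$. All quantities, including the mixing coefficients, may depend on the row. If, for every $\varepsilon>0$,
\begin{equation}\label{LC}
\Lambda(\varepsilon):=\frac1{\sigma^2}\sum_{i=1}^n\int_0^1N(u)\,Q_i(u)^2\,\I\{N(u)Q_i(u)>\varepsilon\sigma\}\,du\longrightarrow0,
\end{equation}
then $\sigma^{-1}\sum U_i\law\mathcal N(0,1)$.
\end{theorem}

For independent variables $N=1$, and (\ref{LC}) is Lindeberg's condition. For $m$-dependent rows $N\le m+1$, and we recover the theorem of \cite{Janson}. Rio \cite{Rio95} has $\min(NQ_i/\sigma,1)$ in place of the indicator, which is a stronger requirement, and also assumes that the partial sums have variances $\mathcal O(\sigma^2)$. The truncation below follows Rio's method. The link between uniform integrability and normality is due, for stationary sequences, to Denker \cite{Denker}.

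\medskip
\noindent{\bf Proof:} Take $\sigma=1$, and let $\varepsilon\to0$ so slowly that $\Lambda(\varepsilon)\to0$. The set $\{NQ_i>\varepsilon\}$ is an interval $[0,u_i)$. Put $M_i=Q_i(u_i)$, or $M_i=0$ if $u_i=1$. Then $M_i\le\varepsilon$, and
\begin{equation}\label{Mi}
M_i\le Q_i(u)\ \mbox{ for }u<u_i,\qquad N(u)M_i\le\varepsilon\ \mbox{ for }u\ge u_i .
\end{equation}
Clip $U_i$ to $[-M_i,M_i]$. The part removed has quantile function at most $Q_i\I_{[0,u_i)}$. Rio's covariance inequality \cite[Theorem 1.1]{RioBook} states that $|\Cov(U,U')|\le4\int_0^\alpha Q_UQ_{U'}$ for variables with mixing coefficient $\alpha$. So the sum of the removed parts has variance at most $8\Lambda(\varepsilon)$.

We may therefore replace the $U_i$ by their clipped and recentred versions, and keep the $\alpha_r$ as bounds on the mixing coefficients. Lemma \ref{tail} applies with $w_i=2M_i$. Since $\int_{y_0}^\infty\alpha_y\,dy\le\int_0^1N\,\I\{N>y_0\}$, (\ref{Mi}) gives
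$$\int_{4\varepsilon}^\infty\lambda\,e(\lambda)\,d\lambda=16\sum_{i:\,M_i>0}M_i^2\int_{\varepsilon/M_i}^\infty\alpha_y\,dy\le16\,\Lambda(\varepsilon).$$
The new total sum has variance tending to one, so $V=V(\{1,\dots,n\})$ satisfies $\liminf V\ge1$. Divide the variables and the $w_i$ by $\sqrt V$, which replaces $e(\lambda)$ by $e(\lambda\sqrt V)$. As $e$ is nonincreasing, we now have, for each $\lambda_0>0$,
\begin{equation}\label{red}
V(\{1,\dots,n\})=1,\quad\max w_i\to0,\quad e(\lambda_0)\to0,\quad\int_{\lambda_0}^\infty\lambda\,e(\lambda)\,d\lambda\to0 .
\end{equation}
Let $S$ be the total sum after this rescaling. It remains to prove that
\begin{eqnarray}
&&\Var(S)\to1,\label{t1}\\
&&S\law\mathcal N(0,1).\label{t2}
\end{eqnarray}
Indeed, (\ref{t1}) shows that the scaling factor $\sqrt V$ tends to one.

\medskip
\noindent{\it Proof of (\ref{t1}):} Intervals may depend on the row. By Lemma \ref{tail} and (\ref{red}), $\limsup E(S_I^2-A)_+\le C/A$ for all $A>0$. Thus first and second moments, including mixed ones, pass to the limit whenever sums over intervals converge jointly in law.

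Let $\zeta$, with $|\zeta|\le1$, be a function of the variables that precede $I$. Removing the first block of $I$ and using (\ref{blocks}), we get, for real $y$ and fixed $\lambda>0$,
$$\big|E(\zeta e^{iyS_I})-E\zeta\,Ee^{iyS_I}\big|\le4|y|\lambda+16\,e(\lambda).$$
Since $\lambda$ is arbitrary, every joint limit of the sums over a fixed number of disjoint intervals has independent coordinates. By passing to subsequences, we conclude that $\Cov(S_I,S_{I'})\to0$ uniformly over disjoint intervals $I,I'$. A subinterval splits $I$ into at most three pieces, so
\begin{equation}\label{mono}
V(I)=\Var(S_I)+o(1)\quad\mbox{uniformly in }I.
\end{equation}
With $I=\{1,\dots,n\}$, this is (\ref{t1}).

\medskip
\noindent{\it Proof of (\ref{t2}):} Fix an integer $J$. The variances of the successive partial sums go from $0$ to $1+o(1)$ in steps $o(1)$. As sums over disjoint intervals are asymptotically uncorrelated, we can cut the row into $J$ intervals whose sums have variances $1/J+o(1)$.

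Any limit law of $S$ is then the law of a sum of $J$ independent centred variables $\zeta_j$ of variance $1/J$. By Lemma \ref{tail} and (\ref{mono}), $P(|\zeta_j|>9\lambda)\le4J^{-2}\lambda^{-4}$ for all $\lambda>0$. Hence $\sum_jE|\zeta_j|^3\le CJ^{-1/2}$ with an absolute constant. Since $J$ is arbitrary, Lyapunov's theorem shows that the limit law is $\mathcal N(0,1)$. \fin

\begin{theorem}\label{normal}
Under the hypotheses of Lemma \ref{linear} and $(\mathcal V^*)$,
$$\frac{\hat\eta_T-c_T}{s_T}\law\mathcal N(0,1).$$
If (S.1)--(S.2) also hold, then $c_T=\eta_l(x)+\mathcal O(h^k+g^{k'})$.
\end{theorem}
Hypothesis $(\mathcal V)$ gives $Th\,s_T\ge cT^{1/3}$, while $\tau_T\le T^{1/4}$. So it implies $(\mathcal V^*)$.

\medskip
\noindent{\bf Proof:} Since $Th\,s_T\to\infty$, Lemma \ref{linear} reduces the first claim to the normality of $L_T/s_T$. Apply Theorem \ref{lind} to
$$U_i=\frac1T\int_{i-1}^{\min(i,T)}\varphi_T(\Z_t)\,dt,\qquad1\le i\le\lceil T\rceil .$$
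These variables are bounded by $B=C/(Th)$, and $\alpha_r\le\alpha(r-1)$ for $r\ge1$. Fix $\varepsilon>0$ and put $y=\varepsilon s_T/B$, so that $y/\tau_T\to\infty$. The set $\{N>t\}$ has measure $\alpha_{\lfloor t\rfloor}$, and $N\I\{N>y\}\le2(N-y/2)_+$. By (\ref{tau}),
$$\Lambda(\varepsilon)\le\frac{CT}{y^2}\int_{y/2}^\infty\alpha(t-2)\,dt\le\frac{CT}{y^2}\int_{y/4}^\infty a(t)\,dt\le C\Big(\frac{\tau_T}y\Big)^{b+1}\longrightarrow0 .$$

Under (S.2), $\bar f-f=\mathcal O(g^{k'})$ on $\C'$, so $c_T=\int m_\psi G_T+\mathcal O(g^{k'})$. The factor of $G_T$ in $z_l$ integrates to zero and the other factors integrate to one. By additivity, $\int m_\psi G_T=\bar m(x)-\int\bar m\,q_l$, where $\bar m(z)=\int K_l(u)m_l(z-hu)du=m_l(z)+\mathcal O(h^k)$ uniformly on $\C_l$. \fin

The following example shows that $(\mathcal V^*)$ cannot be weakened. As in Davydov's examples \cite{Davydov}, the dependence comes from rare long spells. Here their lengths are tied to their distances from $x$, so that a single process defeats the estimator at all large horizons.

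\begin{theorem}\label{example}
Fix kernels and integration densities satisfying (K.1)--(K.2), (Q.1) and (S.1), a point $x\in\C_l$, and a function $a$ as in (A.1). Let $h=c_1T^{-1/(2k+1)}$, and let $g$ satisfy (H.1). There exist a bounded $\psi$ and a stationary process $\Z$ with the following properties.

\smallskip
\noindent(i) The density $f$ is of class $C^\infty$, and is a positive constant on $\C^\delta$. Moreover $m_\psi=0$, conditions (D.1)--(D.2) hold with $\Gamma=\{|t-s|\le1\}$, and $\alpha(t)=\mathcal O(a(t))$.

\noindent(ii) $Th\,s_T\asymp\tau_T$.

\noindent(iii) There is no sequence $T\to\infty$ along which $\hat\eta_T$, after a deterministic centring and scaling, converges in law to $\mathcal N(0,1)$.
\end{theorem}
{\bf Proof:} Put $\beta=1/(2k+1)$, and $n(\theta)=\lceil\tau_\theta/2\rceil$ for $\theta\ge1$. Since $\beta\le1/3$ and $n(\theta)\le C\theta^{1/4}$,
\begin{equation}\label{fini}
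\int_1^\infty n(\theta)\,\theta^{2\beta-2}\,d\theta<\infty .
\end{equation}
Take a Poisson process on $\R\times[1,\infty)$ with intensity $p\,\theta^{-2}dt\,d\theta$, where $p>0$ is small. A point $(t,\theta)$ defines a {\it spell} $[t,t+n(\theta))$ with mark $\theta$, divided into $n(\theta)$ {\it cells} of length one. A cell is {\it active} if it meets no other spell. Active cells are disjoint. We take $p$ so small that a given unit interval meets some spell with probability at most $1/4$.

Give each spell a symmetric sign $\epsilon$, and each of its cells two vectors $\xi,\xi'\in\R^d$. All these variables are independent given the Poisson process. The coordinate $\xi_l$ is uniform on
$$\{z:\theta^{-\beta}\le|z-x|\le2\theta^{-\beta}\},$$
and $\xi_{-l}$ is independent of it, with density $q_{-l}$. The vector $\xi'$ is uniform on a fixed closed cube contained in $\{q>0,\ z_l\ne x\}$.

Let $\kappa=1/(2\|q\|_\infty)$. On an active cell $[t_0,t_0+1)$, set $\X_t=\xi$ during the first half and $\X_t=\xi'$ during the second half, and set
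$$\zeta_t=\epsilon\,\I\{0\le t-t_0<\kappa q(\xi')\}-\epsilon\,\I\{0\le t-t_0-\tfrac12<\kappa q(\xi)\}.$$
These durations ensure that
\begin{equation}\label{cancel}
\int_{t_0}^{t_0+1}\zeta_t\,q(\X_t)\,dt=0 .
\end{equation}
Outside the active cells, set $\X_t=\X_t^0$ and $\zeta_t=0$. Finally, let $Y_t=\zeta_t+Y_t^0$.

Here $\X^0$ and $Y^0$ are stationary $1$-dependent processes, independent of each other and of the spells. The variable $Y_t^0$ is uniform on $(-1/2,1/2)$, and $\X_t^0$ has a density $f_0$ chosen below. Such processes are obtained as Borel functions of the increments of Brownian motions over $[t-1,t]$. Let $\psi$ round to the nearest element of $\{-1,0,1\}$, so that $\psi(Y_t)=\zeta_t$. The process $\Z$ is stationary, and $m_\psi=0$ by the symmetry of the signs.

\medskip
\noindent{\it Proof of (i):} The density of $\xi$ is at most $C\theta^\beta$. By (\ref{fini}), the law of $\X_0$ restricted to the event that $0$ lies in an active cell has a density $f_1\le Cp$. It is supported in a fixed cube containing $\C^\delta$. Choose a compactly supported $C^\infty$ density $f$ that is a positive constant on this cube. For small $p$, the function $f_0=(f-f_1)/(1-\int f_1)$ is a bounded density. With this choice, $\X_t$ has density $f$.

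Let $\Theta_t=\theta^\beta$ if $t$ lies in an active cell with mark $\theta$, and $\Theta_t=1$ otherwise. By (\ref{fini}), $E\Theta_t^2<\infty$. Let $|t-s|>1$. Given the Poisson process, $\X_s$ and $\X_t$ are independent, with densities at most $C\Theta_s$ and $C\Theta_t$. Their joint density is therefore at most $CE\Theta_0^2$. The independent variables $Y_s^0,Y_t^0$ provide a density for $(\Z_s,\Z_t)$. The integral in (D.1) is at most $f_{\X_s,\X_t}(\z,\z')+f(\z)f(\z')$. This proves (D.1), and (D.2) is clear.

The path before time $t$ involves only spells that start before $t+1$. The path after $t+u$ involves only spells that end after $t+u-1$. Let $u\ge6$. Unless some spell does both, the second path coincides with a path that is independent of the first. Since $\tau_\theta>y$ exactly when $\theta>y/a(y)$,
$$\alpha(u)\le2p\int_1^\infty\frac{(n(\theta)-u+2)_+}{\theta^2}\,d\theta\le2p\int_1^\infty\frac{(\tau_\theta-u)_+}{\theta^2}\,d\theta=2p\int_u^\infty\frac{a(y)}y\,dy\le Ca(u).$$

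\noindent{\it Proof of (ii):} We have $c_T=0$ and $\rho_T=0$, and $\bar f$ equals a constant $f_*$ on $\C'$. Thus
$$f_*L_T=\frac{S_T}{Th}-\frac1T\int_0^T\zeta_t\,q_h(\X_t)\,dt,\qquad S_T=\int_0^T\zeta_t\,K_l\Big(\frac{x-X_{t,l}}h\Big)q_{-l,h}(\X_{t,-l})\,dt .$$
By (\ref{cancel}), $\int_0^T\zeta_tq(\X_t)dt$ is bounded. By (S.1), $\|q_h-q\|_\infty=\mathcal O(h^k)$. Lemma \ref{var} then gives
\begin{equation}\label{LS}
\big\|f_*Th\,L_T-S_T\big\|_{L^2(P)}\le C\big(h+h^{k+1}\sqrt T\big)\longrightarrow0 .
\end{equation}
So (ii) follows from the last two of the inequalities
\begin{equation}\label{three}
P(S_T=0)\ge c,\qquad ES_T^2\le C\tau_T^2,\qquad P(|S_T|\ge c\tau_T)\ge c .
\end{equation}

Write $S_T=\sum\epsilon_iH_i$, with one term for each spell. The signs are independent of the $H_i$, and $|H_i|\le Cn(\theta_i)$. A spell can contribute only if it meets $[0,T]$ and $\theta^{-\beta}\le Rh$. The latter condition reads $\theta\ge c_0T$ for a constant $c_0>0$. The number of such spells is Poisson with mean
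$$p\int_{c_0T}^\infty(T+n(\theta))\,\theta^{-2}d\theta=\mathcal O(1),$$
which proves the first inequality. For $\theta\ge c_0T$, (\ref{tau}) gives $n(\theta)\le C\tau_T(\theta/T)^{1/4}$. Hence
$$ES_T^2\le C\int_{c_0T}^\infty(T+n(\theta))\,n(\theta)^2\,\theta^{-2}d\theta\le C\big(\tau_T^2+\tau_T^3/T\big)\le C\tau_T^2 .$$

For the third inequality, note that in a spell with mark $\theta$,
$$EK_l\Big(\frac{x-\xi_l}h\Big)=\frac1{2r}\int_{r\le|u|\le2r}K_l(u)\,du,\qquad r=c_1^{-1}(\theta/T)^{-\beta}.$$
As $\int K_l=1$, this continuous function of $r$ is not identically zero. It is therefore bounded away from zero for $\theta\in[A_1T,A_2T]$, with suitable constants $0<A_1<A_2$.

With a fixed positive probability, exactly one Poisson point lies in $[0,T/2]\times[A_1T,A_2T]$. Condition on this event and on the point. Its spell lies in $[0,T]$ and has $n(\theta)\asymp\tau_T$ cells. The other points form a Poisson process outside the rectangle, so each of these cells is inactive with probability at most $1/4$. By Markov's inequality, at least half of them are active with probability at least $1/2$.

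Given the Poisson process, each active cell of this spell adds to its $H_i$ an independent copy of
$$\kappa\,q(\xi')\,K_l\Big(\frac{x-\xi_l}h\Big)\,q_{-l,h}(\xi_{-l}).$$
This variable is bounded. Its mean is bounded away from zero, because $Eq_{-l,h}(\xi_{-l})\to\int q_{-l}^2>0$. Since $\tau_T\to\infty$, Chebyshev's inequality yields $P(\max_i|H_i|\ge c\tau_T)\ge c$. Finally, reversing the sign of a largest term shows that $P(|S_T|\ge y)\ge\frac12P(\max_i|H_i|\ge y)$. This proves (\ref{three}).

\medskip
\noindent{\it Proof of (iii):} By Lemma \ref{linear} and (\ref{LS}), $f_*Th\,\hat\eta_T/\tau_T=S_T/\tau_T+o_P(1)$. By (\ref{three}), this family is tight, and each of its limit laws has an atom at zero without being a point mass. The convergence of types theorem then excludes a normal limit under any affine normalisation. \fin

\noindent{\bf Remark.} With $a(t)=t^{-b}$ and $b$ in the range of \cite{DM}, this process satisfies every assumption made there on the process except $(\mathcal V)$. With $k=1$ and $b=5$, it has the parametric variance $s_T^2\asymp1/T$. So for $h\asymp T^{-1/3}$ and $b>3$, the condition $\liminf Ts_T^2>0$ guarantees normality at the mixing rate $t^{-b}$ if and only if $b>5$.

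\medskip
We end with confidence intervals that require no knowledge of the order of $s_T$. They use the classical device of batching (see Ibragimov and M\"uller \cite{IM}). Fix $J\ge2$, and compute (\ref{est}) separately on each of the intervals $[(j-1)T,jT]$, $1\le j\le J$. Let $\bar\eta$ and $\hat s^2$ be the mean and the unbiased sample variance of these $J$ values.

\begin{corollary}
Assume the hypotheses of Lemma \ref{linear} and (S.1)--(S.2), with $k\ge2$, $h=T^{-1/(2k)}/\log T$ and $g=h^{1/d}$. If $\Z$ is stationary and $\liminf Ts_T^2>0$, then
$$\sqrt J\,\{\bar\eta-\eta_l(x)\}/\hat s$$
converges in law to Student's distribution with $J-1$ degrees of freedom. The condition on $s_T$ holds at every $x\in\C_l$ if $\X$ has right continuous paths and the error process $\psi(Y_t)-m_\psi(\X_t)$ is independent of $\X$, with a spectral density at least $c/(1+\omega^2)$.
\end{corollary}
{\bf Proof:} We have $Th\,s_T\ge cT^{1/4}/\log T$, so $(\mathcal V^*)$ holds because $b>3$. The bias is $\mathcal O(h^k)=o(s_T)$. By Theorem \ref{normal}, each of the $J$ errors, divided by $s_T$, tends to $\mathcal N(0,1)$. Deleting the first $\tau_T$ units of time from a linear part changes it by $\mathcal O(\tau_T/(Th))=o(s_T)$, and $\alpha(\tau_T)\to0$. The $J$ limits are therefore independent, which gives the first claim.

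By right continuity, there is $t_0>0$ such that, with positive probability, both $|X_{t,l}-x|$ and $q(\X_t)$ are bounded away from zero on $[0,t_0]$. On this event, $F_t=G_T(\X_t)/\bar f(\X_t)$ tends to $-q(\X_t)/f(\X_t)$ uniformly on $[0,t_0]$. The spectral density of the errors dominates a multiple of the squared modulus of the Fourier transform of $\I_{[0,t_0]}$. Conditioning on $\X$ and using Plancherel's theorem, we get
$$T^2s_T^2\ge c\,(T-t_0)\,E\Big(\int_0^{t_0}F_t\,dt\Big)^2 .$$
By Fatou's lemma, the last expectation has a positive lower limit. \fin

\end{document}
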